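# Data-Constrained Pretraining at the Optimum: A Universal Overfitting Bound and the Possible Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

When compute is plentiful and text is scarce, pretraining is governed by the best loss attainable with model size $N$ and $U$ unique samples. Several additive and coupled formulas have been fitted to this surface, including the SoftQ law of Xu et al. (2026). Given their single-axis exponents, these formulas agree up to constant factors, so bounds on orders of magnitude cannot separate them. We determine which couplings are possible for an optimal learner. Model size is the entropy of the stored weights, and the data source is arbitrary apart from a bound on likelihood ratios.

We first prove that finite data raises the optimal loss by at most $O((N+\log U)/U)$, with no increase in model size. We then classify the exponents of joint scaling laws. Single-axis exponents $\alpha,\beta$, together with convergence rates $N^{-a}$ and $U^{-b}$ to the two limits, occur if and only if $\beta=\alpha/(1+\alpha)$, $a\ge1$ and $b\ge1$. Hence the Chinchilla and Quanta laws are never the optimal envelope, and the SoftQ exponents occur exactly when its sharpness parameter satisfies $\rho\ge1+\alpha$.

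## 1 Introduction

In the data-constrained, compute-rich regime (Muennighoff et al., 2023; Kim et al., 2025), a scaling law describes the validation loss that remains after the training recipe has been optimized for a given model size and corpus. Xu et al. (2026) measured this envelope and found that the loss gap between two data budgets widens as the model grows. The additive Chinchilla law (Hoffmann et al., 2022) forbids such a fan-out, so they proposed

$$L_{\rm SoftQ}(N,U)=E+\big(AN^{-\rho}+BU^{-\rho/(1+\alpha)}\big)^{\alpha/\rho}.$$

Their skill-learning argument, following Michaud et al. (2023), supplies the two single-axis limits. As they observe, it leaves the interior of the surface undetermined, and $\rho$ has to be fitted.

Two questions remain. Is the coupling specific to transformers on web text, or must every optimal learner exhibit it? And which couplings can occur? Each proposed law has reducible loss within a constant factor of $\max\{N^{-\alpha},U^{-\beta}\}$. An analysis that gives up a constant factor in loss or in model size therefore cannot answer either question. We answer both for optimal learners whose size is measured by the information they store.

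**Finding 1: The cost of finite data is at most proportional to $N/U$.** For every source and every $N\ge\log(eU)$, the best model of size $N$ trained on $U$ samples is within $O(N/U)$ of the best model of the same size trained on unlimited data. We assume no smoothness, margin or spectral condition. Standard arguments either give a square-root rate or enlarge the model.

**Finding 2: Three conditions characterize the exponents of joint scaling laws.** The single-axis exponents are tied by $\beta=\alpha/(1+\alpha)$. The loss approaches its infinite-data limit at least as fast as $1/U$, and its infinite-model limit at least as fast as $1/N$. Every set of exponents meeting these conditions is attained by a source made of Zipf-distributed skills.

**Contributions.** (i) We prove the $N/U$ bound through a new oracle inequality, in which near-ties between models pay for the storage needed to ensemble them. (ii) We classify the exponents of optimal joint laws. It follows that the fan-out is universal, that no additive law is optimal, and that $\rho=1+\alpha$ is the exact threshold for the SoftQ exponents.

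## 2 Setup: Optimal Learners and Their Scaling Laws

### 2.1 Sources and Stored Models

All logarithms are natural. Let $\mu$ be a probability measure on a countable set of samples, such as documents or context–token pairs. Fix $\Lambda>0$ and $R\ge1$. Let $\mathcal Q$ be the set of probability densities with respect to $\mu$ that take values in $[\Lambda e^{-R},\Lambda]$. For example, next-token prediction with a fixed context distribution and token probabilities at least $\epsilon\le 1/e$ fits this setting with $R=\log(1/\epsilon)$.

A **source** is the law of a random $p\in\mathcal Q$. Given $p$, the corpus $S=(X_1,\dots,X_U)$ is drawn i.i.d. from $p$.

A **learner** consists of a random seed $Z$ independent of $(p,S)$, countably valued weights $W=W(S,Z)$, and a decoder $q=q(W,Z)\in\mathcal Q$. It may be tailored to the source and may use unlimited compute. Requiring $q\in\mathcal Q$ costs nothing, because the best decoder is $\mathbb E[p\mid W,Z]$.

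The learner's **size** is $H(W\mid Z)$. Up to one bit, this is the expected length of the losslessly compressed weights. The optimal reducible loss is

$$\mathcal E(N,U)=\inf\big\{\mathbb E\,\mathrm{KL}(p\|q):\ H(W\mid Z)\le N\big\}.$$

For $U=\infty$ we set $S=p$. For $N=\infty$ we take the Bayes risk $\mathbb E\,\mathrm{KL}(p\|\bar p)$, where $\bar p=\mathbb E[p\mid S]$.

The infimum covers every architecture, number of epochs and regularizer. The function $\mathcal E$ takes values in $[0,R]$ and is nonincreasing in both arguments. It is convex in $N$, since the seed can choose between two learners.

### 2.2 Scaling Laws and Gap Exponents

**Definition 2.1.** A source has **scaling law** $\mathcal L$ with exponents $\alpha,\beta>0$ if

$$\mathcal L(N,U)=\lim_{s\to\infty}s\,\mathcal E\big(s^{1/\alpha}N,\lceil s^{1/\beta}U\rceil\big)\in(0,\infty)$$

for all $N,U\in(0,\infty]$ that are not both infinite. It has **gap exponents** $a,b$ if, as $N\to\infty$ and $U\to\infty$ respectively,

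$$\mathcal L(N,1)-\mathcal L(\infty,1)=N^{-a+o(1)},\qquad \mathcal L(1,U)-\mathcal L(1,\infty)=U^{-b+o(1)}.$$

Thus $\mathcal E(N,\infty)\asymp N^{-\alpha}$ and $\mathcal E(\infty,U)\asymp U^{-\beta}$, while $a$ and $b$ describe the coupling. If $\mathcal E$ is asymptotic to $(AN^{-a}+BU^{-b})^\kappa$, then this function is its scaling law, with $\alpha=a\kappa$, $\beta=b\kappa$ and gap exponents $a,b$.

## 3 Overfitting in the Data-Constrained, Compute-Rich Regime

### 3.1 The Cost of Finite Data

**Theorem 3.1 (Data gap).** *For every source, every $N\ge1$ and every integer $U\ge1$,*

$$0\le\mathcal E(N,U)-\mathcal E(N,\infty)\le 560R\,\frac{N+\log(eU)}{U}.$$

The two losses are compared at the same size and with coefficient one. The theorem follows from Proposition A.2, which holds for each data distribution separately and for any finite family of models.

### 3.2 Theoretical Intuition: Paying for Ensembles with Ties

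Take a family of models that is optimal for unlimited data, and select from it by training loss plus a multiple of code length. Overfitting comes from corpora on which one sample can change the winner. On such corpora the two best models are nearly tied. By strict convexity of the log loss, averaging them gains more than overfitting loses.

Storing the runner-up takes extra space, but a tie also offers a way to save space. We perturb the code lengths at random and favor whichever tied model has become cheaper to name. With perturbations of the right scale, this saving covers the cost of naming the runner-up. Away from ties, the perturbation has only a second-order cost. Appendix A makes the accounting precise.

### 3.3 The Cost of a Finite Model

Let $I_U=I(p;S)$. By the chain rule, $I_U=\sum_{u=0}^{U-1}\mathcal E(\infty,u)$.

**Theorem 3.2 (Model gap).** *For every source, every $U\ge1$ and every $N\ge2I_U+4$,*

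$$0\le\mathcal E(N,U)-\mathcal E(\infty,U)\le4e^R\,\frac{I_U+2}{N}\,\mathcal E(\infty,U).$$

This bound combines two standard tools, Maurey's sampling argument (Pisier, 1981) and channel simulation (Li and El Gamal, 2018). The next section shows that its exponent, like that of Theorem 3.1, cannot be improved.

## 4 Scaling Laws of Optimal Learners

### 4.1 The Possible Exponents

**Theorem 4.1 (Classification).** *Let $\alpha,\beta,a,b\in(0,\infty)$. There is a source whose scaling law has exponents $\alpha,\beta$ and gap exponents $a,b$ if and only if*

$$\boxed{\ \beta=\frac{\alpha}{1+\alpha},\qquad a\ge1,\qquad b\ge1.\ }$$

*The source can be taken to be binary next-token prediction with all token probabilities in $[1/4,3/4]$. Moreover, every scaling law, whether or not it has gap exponents, satisfies $\beta=\alpha/(1+\alpha)$ and*

$$\mathcal L(N,U)-\mathcal L(N,\infty)\le560R\,\frac NU,\qquad \mathcal L(N,U)-\mathcal L(\infty,U)=O_U(1/N)\ \text{ as }N\to\infty.\tag{1}$$

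The relation between $\alpha$ and $\beta$ is the classical balance between entropy and sample size (Yang and Barron, 1999). What is new is the exact range of $a$ and $b$. The proof is in Appendix B.

**Corollary 4.2 (Universal fan-out).** *For every scaling law and all $0<U_1<U_2<\infty$, the gap $\mathcal L(N,U_1)-\mathcal L(N,U_2)$ tends to $0$ as $N\to0$ and to a positive limit as $N\to\infty$. In particular, no scaling law has the form $f(N)+g(U)$.*

*Proof.* By (1), the gap lies in $[0,560RN/U_1]$. Also by (1), it converges as $N\to\infty$ to $\mathcal L(\infty,1)(U_1^{-\beta}-U_2^{-\beta})>0$. ∎

### 4.2 Comparison of Proposed Laws

Table 1 applies Theorem 4.1 to the laws in use. All belong to the family in its last row (Busbridge et al., 2025; Videau et al., 2026).

**Table 1.** When the exponents of a proposed law are those of an optimal envelope.

| Law | Reducible loss | $(a,b)$ | Exponents occur |
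|---|---|---|---|
| Chinchilla | $AN^{-\alpha}+BU^{-\beta}$ | $(\alpha,\beta)$ | never |
| Quanta | $(AN^{-1}+BU^{-1/(1+\alpha)})^\alpha$ | $(1,\frac1{1+\alpha})$ | never |
| SoftQ | $(AN^{-\rho}+BU^{-\rho/(1+\alpha)})^{\alpha/\rho}$ | $(\rho,\frac\rho{1+\alpha})$ | iff $\rho\ge1+\alpha$ |
| Kaplan | $(AN^{-\alpha/\beta}+BU^{-1})^\beta$ | $(\frac\alpha\beta,1)$ | iff $\beta=\frac\alpha{1+\alpha}$ |
| Skaling | $(AN^{-a}+BU^{-b})^\kappa$ | $(a,b)$ | iff $b\ge1$ and $\kappa=\frac1b-\frac1a$ |

At the threshold $\rho=1+\alpha$, SoftQ has the form proposed by Kaplan et al. (2020).

The SoftQ fits of Xu et al. give $(a,b)\approx(0.80,0.70)$ on their own grid and $(1.45,0.91)$ on the grid of Kim et al. Both have $b<1$. If stored information is proportional to parameter count, neither fit can be the asymptotic envelope of an optimal learner on any source in our setting. Under that assumption, either the fitted form changes with scale or the recipe is suboptimal in some range of data-to-size ratios.

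## 5 Related Work

**Joint Scaling Laws.** Kaplan et al. (2020) postulated an expansion in integer powers of $1/U$. Bahri et al. (2024) derived reciprocal corrections for smooth models when one resource is fixed and the other diverges. Theorem 3.1 is uniform in $N$ and needs no smoothness, so it applies when both resources grow together. Kim et al. (2025) measured an exponent of $1.02$ in $N$ at fixed data, near the boundary $a=1$.

Joint laws have been derived for particular models, including random features (Maloney et al., 2022) and quantized estimation over Sobolev ellipsoids (Zhu and Lafferty, 2017). Zou et al. (2026) and Majumdar (2026) obtain laws governed by the scarcer resource under structural assumptions. Our examples use the Zipf frequencies of Hutter (2021) and Michaud et al. (2023).

**Information-Constrained Learning.** The closest formulation is that of Hafez-Kolahi et al. (2021). They study the data gap with mutual information in place of entropy, bound it by the square root of a conditional mutual information, and show that it vanishes under posterior concentration. The generalization bound of Xu and Raginsky (2017) gives order $\sqrt{N/U}$.

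Bounds of the form "approximation error plus information divided by $U$" are known for posterior mixtures (Yang and Barron, 1999; Jeon and Van Roy, 2024), but they do not control the size of the mixture. Two-part coding (Barron and Cover, 1991) returns a single model, but its guarantee loses a constant factor or uses a weaker divergence.

**Aggregation and Randomized Coding.** Selecting one model from a fixed dictionary has a square-root worst-case rate (Juditsky et al., 2008). Audibert (2007) showed for squared loss that combining two models restores the fast rate. Doing so can double the storage, which changes a power law by the factor $2^\alpha$ and hides the gap we study. Our learner avoids this cost by combining Audibert's idea with perturbed leaders (Kalai and Vempala, 2005), a saving in the spirit of bits-back coding (Hinton and van Camp, 1993), a Metropolis acceptance rule, and replace-one stability (Bousquet and Elisseeff, 2002).

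## 6 Discussion

For an optimal learner, model size and data must interact, and three conditions describe all possible exponents of that interaction.

The results have several limitations. Size is an average description length, and we do not settle the problem under a hard cap on every stored model. Decoders are unrestricted, so a particular transformer recipe may lie above the envelope. Likelihood ratios are bounded, and the constant in Theorem 3.2 is exponential in $R$. Finally, for $\rho\ge1+\alpha$ our construction matches all four SoftQ exponents, but we do not show that it reproduces the whole SoftQ surface.

## References

- Audibert (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.
- Bahri, Dyer, Kaplan, Lee, Sharma (2024). Explaining neural scaling laws. *PNAS*.
- Barron, Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.
- Bousquet, Elisseeff (2002). Stability and generalization. *JMLR*.
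- Busbridge et al. (2025). Distillation scaling laws. arXiv:2502.08606.
- Hafez-Kolahi, Moniri, Kasaei, Soleymani Baghshah (2021). Rate-distortion analysis of minimum excess risk in Bayesian learning. arXiv:2105.04180.
- Hinton, van Camp (1993). Keeping the neural networks simple by minimizing the description length of the weights. *COLT*.
- Hoffmann et al. (2022). Training compute-optimal large language models. arXiv:2203.15556.
- Hutter (2021). Learning curve theory. arXiv:2102.04074.
- Jeon, Van Roy (2024). Information-theoretic foundations for neural scaling laws. arXiv:2407.01456.
- Juditsky, Rigollet, Tsybakov (2008). Learning by mirror averaging. *Ann. Statist.*
- Kalai, Vempala (2005). Efficient algorithms for online decision problems. *JCSS*.
- Kaplan et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Kim, Kotha, Liang, Hashimoto (2025). Pre-training under infinite compute. arXiv:2509.14786.
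- Li, El Gamal (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
- Majumdar (2026). Limits of reliability and scaling in language models. arXiv:2607.14112.
- Maloney, Roberts, Sully (2022). A solvable model of neural scaling laws. arXiv:2210.16859.
- Michaud, Liu, Girit, Tegmark (2023). The quantization model of neural scaling. *NeurIPS*.
- Muennighoff et al. (2023). Scaling data-constrained language models. *NeurIPS*.
- Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- Videau, Youbi-Idrissi, Lopez-Paz, Ahuja (2026). Skaling: Chinchilla's exponents meet Kaplan's coupling. arXiv:2608.07222.
- A. Xu, Raginsky (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.
- Z. Xu, Wu, Cho, Hu, Wang (2026). Data-constrained language model pretraining: Improved regularization and scaling laws. arXiv:2606.06888.
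- Yang, Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Zhu, Lafferty (2017). Quantized minimax estimation over Sobolev ellipsoids. arXiv:1503.07368.
- Zou, Gong, Su, Tang, Liu (2026). Effective frontiers: A unification of neural scaling laws. arXiv:2602.02593.

## Appendix A Why Ties Pay for Overfitting

**Definition A.1 (Perturbed selection).** Fix a finite family $(q_w)\subset\mathcal Q$, code lengths $n_w$ with $\sum_we^{-n_w}\le1$, and a storage price $T\ge80R/U$. Put $f_w=\log(\Lambda/q_w)\in[0,R]$ and

$$K=20R,\qquad \delta=\frac K{UT}\le\frac14,\qquad m_w=n_w+\log(eU),\qquad \sigma_w=\min\Big\{\frac14,\sqrt{e\delta m_w}\Big\}\ge\delta.$$

The seed consists of independent Laplace variables $\xi_w$ with densities $e^{-|x|/\sigma_w}/(2\sigma_w)$, and one independent uniform variable. The score of model $w$ is

$$s_w=\sum_{i=1}^Uf_w(X_i)+UT\,(n_w+24\delta m_w-\xi_w).$$

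Let $\psi_w$ be the density of $s_w$ given $S$. Let $W$ and $V$ have the smallest and second smallest scores. If $s_V-s_W\le K$, then with probability

$$\min\Big\{1,\frac{\psi_W(s_V)\psi_V(s_W)}{\psi_W(s_W)\psi_V(s_V)}\Big\}$$

the learner stores $O=(W,V)$, decoded as $q_O=(q_W+q_V)/2$. In all other cases, including a family of size one, it stores $O=W$.

**Proposition A.2 (Oracle inequality with storage).** *There are probability distributions $\pi_Z$ on the outputs, depending only on the seed, such that for every $p\in\mathcal Q$,*

$$\mathbb E\big[\mathrm{KL}(p\|q_O)-T\log\pi_Z(O)\big]\le\min_w\Big\{\mathrm{KL}(p\|q_w)+Tn_w+\frac{480R\,m_w}U\Big\}+\frac TU.$$

We also use the following published result, stated in nats.

**Lemma A.3 (Li and El Gamal, 2018, Theorem 1).** *Let $S,Q$ be random elements of Polish spaces with $I=I(S;Q)<\infty$. Then $Q$ can be realized as a function of $S$ and a variable $Z$ independent of $S$, with $H(Q\mid Z)\le I+\log(1+I)+4$.*

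### A.1 Proof of Proposition A.2

Write $L(q)=\mathbb E_{X\sim p}\log(\Lambda/q(X))$, which differs from $\mathrm{KL}(p\|q)$ by a constant independent of $q$. Let $\widehat L_w=U^{-1}\sum_if_w(X_i)$.

**Step 1: storage.** Give the output $w$ the weight $\omega_w=\exp(-n_w+2\xi_w-6\sigma_w^2)$, and the output $(w,v)$ the weight $\omega_we^{-m_v}$. Let $\pi_Z$ be the normalized weights.

Since $\mathbb Ee^{2\xi_w}=(1-4\sigma_w^2)^{-1}\le e^{6\sigma_w^2}$, the expected total weight is at most $1+1/U$. Jensen's inequality gives

$$\mathbb E[-\log\pi_Z(O)]\le\mathbb E\big[n_W-2\xi_W+6\sigma_W^2+m_V\mathbf 1\{O\text{ is a pair}\}\big]+1/U.\tag{2}$$

Fix $w$, and condition on $S$ and the other perturbations. There is a threshold $t$ such that $W=w$ exactly when $\xi_w>t$, up to a null event. If $w$ is the second member of a stored pair, then $t-\delta\le\xi_w\le t$. Let $P_w$ be the probability of this interval. Direct integration gives

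$$\mathbb E[\xi_w\mathbf 1\{\xi_w>t\}]=\tfrac12(|t|+\sigma_w)e^{-|t|/\sigma_w}\ge\tfrac12\sigma_we^{-|t|/\sigma_w}>0.$$

There are two cases.

- If $\sigma_w^2=e\delta m_w$, then $\delta\le\sigma_w$ gives $P_w\le\frac{e\delta}{2\sigma_w}e^{-|t|/\sigma_w}$. Hence $m_wP_w\le\mathbb E[\xi_w\mathbf 1\{\xi_w>t\}]$.
- If $\sigma_w=1/4$, a shift by $\delta$ changes the density by a factor of at most $e^{4\delta}$. Hence $P_w\le(e^{4\delta}-1)\mathbb P(\xi_w>t)\le7\delta\,\mathbb P(\xi_w>t)$.

Removing the conditioning and summing over $w$,

$$\mathbb E[m_V\mathbf 1\{O\text{ is a pair}\}]\le\mathbb E[\xi_W+7\delta m_W].$$

Also $6\sigma_w^2\le17\delta m_w$. The right side of (2) is therefore at most $\mathbb E[n_W+24\delta m_W-\xi_W]+1/U$. Since $\mathbb E\min_ws_w\le\min_w\mathbb Es_w$,

$$\mathbb E\big[\widehat L_W-T\log\pi_Z(O)\big]\le\min_w\Big\{L(q_w)+Tn_w+\frac{24Km_w}U\Big\}+\frac TU.\tag{3}$$

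It remains to prove that $\mathbb EL(q_O)\le\mathbb E\widehat L_W$.

**Step 2: overfitting of the winner.** Write $X=X_U$ and $s_w^-=s_w-f_w(X)$. Let $X'$ be a fresh sample, and let $W'$ be the winner when $X'$ replaces $X$.

Given $X_1,\dots,X_{U-1}$, the variables $s_w^-$ are independent of one another and of $(X,X')$. Their densities $\phi_w$ are Laplace with scale $UT\sigma_w\ge K$, so

$$\phi_w(y)\le e^{|x-y|/K}\phi_w(x)\quad\text{for all }x,y.\tag{4}$$

Define $\Delta_{wv}=f_w-f_v$ and $\Gamma_{wv}=\Delta_{wv}(X')-\Delta_{wv}(X)$. For $w\ne v$, put

$$z_{wv}=\min_{w'\notin\{w,v\}}s_{w'}^-,\qquad J_{wv}=\mathbb E\int_{-\infty}^{z_{wv}+R}\phi_w(x)\phi_v(x)\,dx,$$

where an empty minimum is $+\infty$. By symmetry among the training samples, and then between $X$ and $X'$,

$$\mathbb E[L(q_W)-\widehat L_W]=\mathbb E[f_W(X')-f_W(X)]=\tfrac12\mathbb E\,\Gamma_{WW'}.$$

The event $\{W=w,W'=v\}$ forces

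$$s_w^-\le z_{wv}+R,\qquad\Delta_{wv}(X)\le s_v^--s_w^-\le\Delta_{wv}(X').$$

Since $|\Delta_{wv}|\le R$, inequality (4) bounds its probability given $(X,X')$ by $e^{R/K}J_{wv}(\Gamma_{wv})_+$. Moreover $\mathbb E(\Gamma_{wv})_+^2=\operatorname{Var}\Delta_{wv}(X)$. Summing over unordered pairs,

$$\mathbb E[L(q_W)-\widehat L_W]\le e^{1/20}\sum_{\{w,v\}}J_{wv}\,\mathbb E\Delta_{wv}(X)^2.\tag{5}$$

**Step 3: gain from averaging.** Condition on $S$ and on all scores other than $s_w,s_v$. Their minimum $z$ is at least $z_{wv}$. The conditional probability that $O=(w,v)$ is

$$\iint_{x<y<z,\ y-x\le K}\min\{\psi_w(x)\psi_v(y),\ \psi_w(y)\psi_v(x)\}\,dx\,dy,$$

which is symmetric in $w$ and $v$.

Substitute $y=c-R$ and $x=y-h$, and recall that $\psi_w(\cdot)=\phi_w(\cdot-f_w(X))$. By (4), both products are at least $e^{-(4R+h)/K}\phi_w(c)\phi_v(c)$. Integrating over $0\le h\le K$ and $c<z_{wv}+R$, and then taking expectations,

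$$\mathbb P(O=(w,v))=\mathbb P(O=(v,w))\ge Ke^{-1/5}(1-e^{-1})J_{wv}\ge10R\,J_{wv}.\tag{6}$$

The average of two models satisfies

$$L\Big(\frac{q_w+q_v}2\Big)=\frac{L(q_w)+L(q_v)}2-\mathbb E\log\cosh\frac{\Delta_{wv}(X)}2.$$

Integrating $\tanh x\ge x/(1+x)$ for $x\ge0$ gives $\log\cosh x\ge x^2/(2+2|x|)$. Thus $\log\cosh(\Delta/2)\ge\Delta^2/(12R)$ when $|\Delta|\le R$.

By the symmetry in (6), the terms $\pm\frac12(L(q_w)-L(q_v))$ cancel between the two orders of each pair. Therefore

$$\mathbb E[L(q_W)-L(q_O)]\ge\frac53\sum_{\{w,v\}}J_{wv}\,\mathbb E\Delta_{wv}(X)^2.$$

As $5/3>e^{1/20}$, comparison with (5) gives $\mathbb EL(q_O)\le\mathbb E\widehat L_W$. Together with (3), this proves the proposition. ∎

### A.2 Proof of Theorem 3.1

A learner that knows $p$ can simulate a corpus, which gives the lower bound.

For the upper bound, take a supporting line of slope $-T$ to the convex function $\mathcal E(\cdot,U)$ at $N$. Then $0\le T\le R/N\le R$, and every learner using $U$ samples satisfies

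$$\text{loss}+T\cdot\text{size}\ge\mathcal E(N,U)+TN.\tag{7}$$

Put $T'=\max\{T,80R/U\}$ and $T''=T'+480R/U$. Take an infinite-data learner with size at most $N$ and loss at most $\mathcal E(N,\infty)+\varepsilon$. Fix a value of its seed at which the conditional loss plus $T''$ times the conditional entropy is at most its mean.

Merge all but finitely many weight values into one. This does not increase entropy, and it adds at most $\varepsilon$ to the loss if enough values are kept. With $n_w=-\log\mathbb P(W=w)$, the resulting finite family satisfies

$$\mathbb E\min_w\{\mathrm{KL}(p\|q_w)+T''n_w\}\le\mathcal E(N,\infty)+T''N+2\varepsilon.$$

Apply Proposition A.2 to this family at price $T'$ and average over $p$. Since $H(O\mid Z)\le\mathbb E[-\log\pi_Z(O)]$ and $T\le T'$, inequality (7) gives

$$\mathcal E(N,U)\le\mathcal E(N,\infty)+(T''-T)N+\frac{480R\log(eU)+T'}U+2\varepsilon.$$

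Finally, $T''-T\le560R/U$ and $T'\le80R$. Let $\varepsilon\to0$. ∎

### A.3 Proof of Theorem 3.2

The lower bound is the optimality of $\bar p$. For the upper bound, let $q$ be the average of $m$ independent draws from the posterior of $p$. Conditional independence gives $I(S;q)\le mI_U$. By Lemma A.3, $q$ can be produced by a learner of size at most $2mI_U+4$.

Taylor's theorem for $x\log x$ gives, for $q',q''\in\mathcal Q$,

$$\frac1{2\Lambda}\|q'-q''\|_{L^2(\mu)}^2\le\mathrm{KL}(q'\|q'')\le\frac{e^R}{2\Lambda}\|q'-q''\|_{L^2(\mu)}^2.$$

Since $\mathbb E\|\bar p-q\|^2=m^{-1}\mathbb E\|p-\bar p\|^2$,

$$\mathbb E\,\mathrm{KL}(p\|q)-\mathcal E(\infty,U)=\mathbb E\,\mathrm{KL}(\bar p\|q)\le\frac{e^R}m\,\mathcal E(\infty,U).$$

Choose $m=\lfloor N/(2I_U+4)\rfloor\ge N/(4I_U+8)$. ∎

## Appendix B Sources with Prescribed Exponents

We construct sources from independent skills with Zipf frequencies. A coin with a multiscale bias sets $b$, and a mixture of noisy parities sets $a$.

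For the construction, fix $\alpha>0$ and $b\ge1$, and put $\gamma=1/(1+\alpha)$ and $\beta=1-\gamma$. Constants $c,C>0$ may depend on $\alpha$ and $b$.

**Definition B.1 (Skill).** A skill is a set of $n$ contexts with a random bias vector $\theta\in[-\frac12,\frac12]^n$. A sample is a uniform context $x$ and a token $y=\pm1$ with mean $\theta(x)$.

Let $d(\theta\|\eta)$ be the KL divergence between the sample laws of two bias vectors. Norms and inner products are averages over contexts, so that

$$\tfrac12\|\theta-\eta\|^2\le d(\theta\|\eta)\le\tfrac23\|\theta-\eta\|^2.\tag{8}$$

Let $S_u$ consist of a Poisson$(u)$ number of samples, with $S_\infty=\theta$. Write $\bar\theta=\mathbb E[\theta\mid S_u]$. Define

$$g(\tau,u)=\inf\big\{\mathbb E\,d(\theta\|\eta)+\tau I(S_u;\eta)\big\},$$

where the infimum is over channels from $S_u$ to bias vectors $\eta$, and $g(0,u)$ is the Bayes risk. Finally, set

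$$G(T,U)=\gamma\int_0^\infty g(T/\lambda,U\lambda)\,\lambda^{-\gamma}d\lambda,$$

$$D(U)=G(1,U)-G(1,\infty),\qquad M(T)=G(T,1)-G(0,1).$$

The functions $g$ and $G$ are concave and nondecreasing in their first argument and nonincreasing in their second. A change of variables gives

$$G(T/s,sU)=s^{-\beta}G(T,U).\tag{9}$$

We may always replace $\eta$ by $\mathbb E[\theta\mid\eta]$, since this increases neither loss nor information.

The Bayes predictor is a function of $2n$ token counts, each with mean at most $u/n$. A count with mean at most $v$ has entropy at most $\mathsf h(v)=(1+v)\log(1+v)-v\log v$. Since $\int_0^\infty\mathsf h(v)v^{-1-\gamma}dv<\infty$, every skill satisfies

$$g(\tau,u)-g(0,u)\le2\tau n\,\mathsf h(u/n),\qquad M(T)\le Cn^\beta T.\tag{10}$$

**Lemma B.2 (Assembly).** *Take countably many skills with weights $w_j>0$. Let $G,D,M$ be the weighted sums of their functions $G_j,D_j,M_j$. Suppose that $G(1,1)<\infty$, $G(1,\infty)>0$ and $G(0,1)>0$. Suppose also that $D(U)=U^{-b+o(1)}$ as $U\to\infty$, and that $M(T)=T^{r+o(1)}$ as $T\to0$ for some $0<r<1$. Then there is a binary next-token source with exponents $\alpha,\beta$ and gap exponents $r/(1-r)$ and $b$.*

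**Lemma B.3 (Coin).** *Take one context and $\theta=\pm2^{-j}$, with a fair sign and $\mathbb P(j)\propto j^{-2}4^{-(b-1)j}$ for $j\ge1$. Then $G(1,1)<\infty$, both $G(1,\infty)$ and $G(0,1)$ are positive, and $D(U)=U^{-b+o(1)}$.*

**Lemma B.4 (Parity).** *Let $k\ge7$ and $n=2^k$. On contexts $x\in\mathbb F_2^k$, let $\theta(x)=\pm n^{-1/2}(-1)^{x\cdot z}$, with the global sign and $z\in\mathbb F_2^k$ uniform and independent. Uniformly in $k$, $U\ge1$ and $T\le1$,*

$$n^\gamma G(1,1)\le Ck,\qquad n^\gamma D(U)\le Ck^bU^{-b},$$

$$n^\gamma M(T)\le C\min\{nT,k\sqrt T\},\qquad n^\gamma M(n^{-2})\ge c/n.$$

### B.1 Proof of Theorem 4.1

**Necessity.** Let a source have a scaling law with exponents $\alpha$ and $\beta'$. Theorem 3.1 at $N=U^\gamma$ gives $\mathcal E(\infty,U)=O(U^{-\beta})$. Hence $\beta'\ge\beta$ and $I_U=O(U^\gamma)$.

Theorem 3.2, with $N$ a large constant multiple of $U^\gamma$, then gives

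$$U^{-\beta}\asymp\mathcal E(N,\infty)\le\mathcal E(N,U)=O(\mathcal E(\infty,U)).$$

Therefore $\beta'=\beta=\alpha/(1+\alpha)$.

Now $1/\beta=1+1/\alpha$ and $\gamma/\beta=1/\alpha$. Apply both theorems at $(s^{1/\alpha}N,\lceil s^{1/\beta}U\rceil)$, taking $N$ large for Theorem 3.2. Multiplying by $s$ and letting $s\to\infty$ gives (1). In particular, $a\ge1$ and $b\ge1$.

**Sufficiency.** Given $a\ge1$, put $r=a/(1+a)\in[\frac12,1)$. Take the coin with weight $1$. For each $k\ge7$, take the parity on $n=2^k$ contexts with weight $n^{\gamma+1-2r}k^{-b-2}$.

Because $n^{1-2r}\le1$, Lemmas B.3 and B.4 show that $G(1,1)<\infty$ and that the parities add at most $CU^{-b}$ to $D(U)$. Thus $D(U)=U^{-b+o(1)}$.

Next,

$$\min\{nT,\sqrt T\}\le(nT)^{2r-1}(\sqrt T)^{2-2r}=n^{2r-1}T^r.$$

Using (10) for the coin, we obtain for $T\le1$

$$M(T)\le CT+CT^r\sum_kk^{-b-1}\le CT^r.$$

For small $T$, the parity with $4^{-k}\le T<4^{1-k}$ gives $M(T)\ge ck^{-b-2}n^{-2r}=T^{r+o(1)}$. The coin supplies the positivity conditions, so Lemma B.2 applies. ∎

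### B.2 Proof of Lemma B.2

For each $j$ and each integer $i\ge i_j$, take an independent copy of skill $j$ on its own contexts, with frequency $\lambda_{ji}=(w_j/i)^{1/\gamma}$. Choose the $i_j$ so large that the frequencies sum to at most one. Give any remaining mass to a context with a fair token.

Let $\mu$ be the context distribution times a fair token. Then $p(x,y)=1+y\theta(x)\in[\frac12,\frac32]$, so this is a source with $R=\log3$.

Define $F(T,U)=\inf_N\{\mathcal E(N,U)+TN\}$. By Theorem 3.2, $F(0,U)=\mathcal E(\infty,U)$. We first show that

$$s^\beta F(T/s,\lceil sU\rceil)\longrightarrow G(T,U)\qquad\text{for }(T,U)\ne(0,\infty).\tag{11}$$

The right side is finite by concavity, monotonicity and (9).

**Step 1: entropy and information.** Let $F^I$ be the infimum of loss plus $T\,I(S;q)$ over channels. Every learner has $I(S;q)\le H(W\mid Z)$. Together with Lemma A.3, this gives, for each $\varepsilon>0$,

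$$F^I\le F\le(1+\varepsilon)F^I+C_\varepsilon T.$$

At price $T/s$, the last term is $o(s^{-\beta})$.

**Step 2: Poisson sampling.** Let $F^P$ be the analogue of $F^I$ with Poisson$(U)$ samples. For $U=\infty$ the two coincide. Otherwise, a channel for either sampling scheme can be run on a prefix of a corpus from the other, drawing the required sample count privately when it is random.

If too few samples are available, output an independent draw from the channel's output marginal. By convexity of KL divergence, this does not increase information. It adds at most $R$ times the failure probability to the loss. Poisson tail bounds give

$$F^P(T,(1+\varepsilon)U)-Re^{-c_\varepsilon U}\le F^I(T,U)\le F^P(T,(1-\varepsilon)U)+Re^{-c_\varepsilon U}.$$

**Step 3: summing over skills.** Under Poisson sampling, the copies and their data are independent. Thus $I(S;\eta)\ge\sum_{j,i}I(S_{ji};\eta_{ji})$, with equality for product channels. Each $\eta_{ji}$ is also independent of $\theta_{ji}$ given $S_{ji}$. It follows that

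$$F^P(T,U)=\sum_j\sum_{i\ge i_j}\lambda_{ji}\,g_j(T/\lambda_{ji},U\lambda_{ji}).$$

For fixed $j$, the integral of the summand over real $i>0$ equals $w_jG_j(T,U)$. The factor $g_j$ is nondecreasing in $i$. So the $i$-th term lies between $(1-1/i)^{1/\gamma}$ times the integral over $[i-1,i]$ and $(1+1/i)^{1/\gamma}$ times the integral over $[i,i+1]$.

At $(T/s,sU)$, the integral over any bounded range of $i$ is $o(s^{-\beta})$, by a change of variables. Hence $s^\beta$ times the inner sum converges to $w_jG_j(T,U)$, and it is bounded by $2^{1/\gamma}w_jG_j(T,U)$. Dominated convergence proves (11) for $F^P$.

By (9) and concavity, $G$ is continuous in $U$. Letting $\varepsilon\to0$ in Steps 1 and 2 proves (11) for $F$.

**Step 4: returning to fixed size.** Convexity gives

$$s^\beta\mathcal E(s^\gamma N,\lceil sU\rceil)=\sup_{T\ge0}\big\{s^\beta F(T/s,\lceil sU\rceil)-TN\big\}.$$

The limit $G(\cdot,U)$ is continuous on $[0,\infty)$, since $M(T)\to0$ and $G(T,\infty)=T^\beta G(1,\infty)$. By monotonicity, the convergence in (11) is locally uniform in $T$. Also $G(T,U)=T^\beta G(1,TU)=o(T)$ as $T\to\infty$, so concavity confines the suprema to a bounded interval.

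The source therefore has the positive, finite scaling law

$$\mathcal L(N,U)=\sup_{T\ge0}\{G(T,U)-TN\},\qquad\mathcal L(\infty,U)=G(0,U).$$

Its model gap is

$$\mathcal L(N,1)-\mathcal L(\infty,1)=\sup_T\{M(T)-TN\}=N^{-r/(1-r)+o(1)}.$$

For the data gap, let $T_U$ maximize $G(T,U)-T$. These concave functions converge to $G(1,\infty)T^\beta-T$, which has a unique maximizer $T_\infty>0$. Hence $T_U\to T_\infty$. By (9),

$$T_\infty^\beta D(T_\infty U)\le\mathcal L(1,U)-\mathcal L(1,\infty)\le T_U^\beta D(T_UU),$$

and both sides are $U^{-b+o(1)}$. ∎

### B.3 Proof of Lemma B.3

**Estimation error.** Let $m(u)=\mathbb E(\theta-\bar\theta)^2$. We claim that, for $u\ge1$,

$$c\,u^{-b}/\log^2(eu)\le m(u)\le Cu^{-b}.\tag{12}$$

Put $\zeta=u^{-1}\sum_iy_i-\theta$. Given $\theta$, the variable $u\zeta$ is a difference of centered Poisson variables whose rates are at most $u$. Hence $\mathbb E[|\zeta|^{2b}\mid\theta]\le Cu^{-b}$.

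Round $\theta+\zeta$ to the nearest point of the closed support. The error is at most $2|\zeta|$, and it vanishes if $|\zeta|<|\theta|/4$. Its square is therefore at most $4\zeta^2(4|\zeta|/|\theta|)^{2b-2}$. Since $\mathbb E|\theta|^{2-2b}<\infty$, the upper bound follows.

For the lower bound, reveal $j$ and consider the value with $1/(16u)<4^{-j}\le1/(4u)$. By (8), the data laws for the two signs have KL divergence at most $2/3$. By Pinsker's inequality, every estimator misses the sign with probability bounded away from zero. Thus $m(u)\ge c\,\mathbb P(j)4^{-j}$, proving (12).

By (8) and (12), $0<G(0,1)<\infty$. Then (10) gives $G(1,1)<\infty$.

The gain of $\eta$ over the best constant predictor is at most $I(\eta;y)\le I(\eta;S_u)$, where $y$ is a fresh token. So for $\tau\ge1$, the value $g(\tau,u)$ is a positive constant independent of $u$. This shows that $G(1,\infty)>0$ and that only $\lambda>1$ contributes to $D$.

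**A variational formula.** Let $h(z)=d(z\|0)$, so $1\le h''\le4/3$ on $[-\frac12,\frac12]$. For a probability measure $\nu$ on this interval, define

$$\Phi_\nu(z)=h(z)+\tau\log\int e^{-d(z\|\eta)/\tau}\nu(d\eta),\qquad\nu_z(d\eta)\propto e^{-d(z\|\eta)/\tau}\nu(d\eta).$$

The function $h(z)-d(z\|\eta)$ is affine in $z$ with slope $h'(\eta)$. Mutual information is the minimum over $\nu$ of the expected KL divergence from the channel to $\nu$. The Gibbs variational principle and differentiation therefore give

$$g(\tau,u)=\mathbb Eh(\theta)-\sup_\nu\mathbb E\Phi_\nu(\bar\theta),\qquad\Phi_\nu''(z)=\tau^{-1}\operatorname{Var}_{\nu_z}h'(\eta).$$

By Taylor's theorem and $\mathbb E[\theta\mid\bar\theta]=\bar\theta$,

$$\tfrac12m(u)\min\Phi_\nu''\le\mathbb E\Phi_\nu(\theta)-\mathbb E\Phi_\nu(\bar\theta)\le\tfrac12m(u)\max\Phi_\nu''.\tag{13}$$

**Upper bound on $D$.** Let $\tau\le1\le u$ and $\varepsilon=u^{-b}/2$. Given $\nu$, put $\nu'=(1-\varepsilon)\nu+\varepsilon\,\mathrm{Unif}[-\frac12,\frac12]$. Then $\Phi_{\nu'}\ge\Phi_\nu-2\varepsilon$, and the normalizing constant of $\nu'_z$ is at least $c\varepsilon\sqrt\tau$.

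Nonnegativity of $\mathrm{KL}(\nu'_z\|\nu')$ gives

$$\mathbb E_{\nu'_z}d(z\|\eta)\le\tau\log\frac1{c\varepsilon\sqrt\tau}.$$

By (8) and the bound on $h''$, we obtain $\Phi_{\nu'}''\le C\log(eu/\tau)$. Applying (13) to $\nu'$ and optimizing over $\nu$,

$$g(\tau,u)-g(\tau,\infty)\le Cu^{-b}\log(eu/\tau).$$

Since $b+\gamma>1$, integration over $\lambda>1$ yields $D(U)\le CU^{-b}\log(eU)$.

**Lower bound on $D$.** The data are informative about the sign, so $g(0,1)<\mathbb Eh(\theta)$. By (10), there are $\tau_0,c_0>0$ such that $\sup_\nu\mathbb E\Phi_\nu(\bar\theta)\ge c_0$ whenever $\tau\le2\tau_0$ and $u\ge1$.

Let $\tau\in[\tau_0,2\tau_0]$. The density $d\nu_z/d\nu$ lies between two positive constants, so $\max\Phi_\nu''\le C\min\Phi_\nu''$. Since $\mathbb E\bar\theta=0$ and $\Phi_\nu(0)\le0$, we also have $\mathbb E\Phi_\nu(\bar\theta)\le\max\Phi_\nu''/8$.

Every nearly optimal $\nu$ therefore has $\min\Phi_\nu''\ge c$. By (13), $g(\tau,u)-g(\tau,\infty)\ge c\,m(u)$. Integrating over $\lambda\in[1/(2\tau_0),1/\tau_0]$ and using (12) gives $D(U)\ge cU^{-b}/\log^2(eU)$ for large $U$. ∎

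### B.4 Proof of Lemma B.4

Put $\hat g(t,v)=n\,g(t/n,nv)$, so that $v$ is the mean number of samples per context. Then

$$n^\gamma G(T,U)=\gamma\int_0^\infty\hat g(T/v,Uv)\,v^{-\gamma}dv.$$

We may restrict to predictors with $|\eta(x)|\le n^{-1/2}$. By (8), their loss is at most $3/n$.

**Decoding and the data gap.** Any two of the $2n$ possible vectors $\theta$ differ on at least half the contexts. The Bhattacharyya coefficient of their data laws is thus at most

$$\exp\!\Big(-\frac{nv}2\big(1-\sqrt{1-1/n}\big)\Big)\le e^{-v/4}.$$

Maximum likelihood fails with probability at most

$$\min\{1,2ne^{-v/4}\}\le(2ne^{-v/4})^{1/k}\le\varepsilon(v):=4e^{-v/(4k)}.$$

We can output either zero or the decoded vector, which has entropy at most $\log(2n)\le k$. Hence $\hat g(t,v)\le\min\{1,3\varepsilon(v)+kt\}$. Integration gives $n^\gamma G(1,1)\le Ck$.

Any infinite-data channel can be applied to a posterior draw $\theta'$ without increasing its information. Since $\mathbb P(\theta'\ne\theta)\le2\varepsilon(v)$,

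$$\hat g(t,v)-\hat g(t,\infty)\le6\varepsilon(v).$$

This difference vanishes for $t\ge2$. Indeed, by (8) and Pinsker's inequality for each coordinate, the gain over the zero predictor is at most

$$\tfrac23\mathbb E\|\mathbb E[\theta\mid\eta]\|^2\le\tfrac4{3n}I(\theta;\eta).$$

Using $\varepsilon(v)\le C(k/v)^b$, we conclude that

$$n^\gamma D(U)\le6\int_{1/2}^\infty\varepsilon(Uv)v^{-\gamma}dv\le Ck^bU^{-b}.$$

**The posterior mean before decoding.** We claim that

$$\mathbb E\|\bar\theta\|^2\le4/n^2\qquad\text{for }v\le1.\tag{14}$$

Given $m$ samples, let $\ell(\theta')=\prod_i(1+y_i\theta'(x_i))$. Since $\ell(\theta')\ell(-\theta')=(1-1/n)^m$, the arithmetic–geometric mean inequality gives $\sum_{\theta'}\ell(\theta')\ge2n(1-1/n)^{m/2}$. For the true vector, $\mathbb E[\ell(\theta)\mid m]=(1+1/n)^m$.

As $(1+1/n)(1-1/n)^{-1/2}\le1+2/n$, the expected posterior mass of the true vector is at most

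$$\frac1{2n}\mathbb E(1+2/n)^m=\frac{e^{2v}}{2n}\le\frac4n.$$

Distinct vectors have nonpositive inner product, and $\|\theta\|^2=1/n$. The identity $\mathbb E\|\bar\theta\|^2=\mathbb E\langle\theta,\bar\theta\rangle$ now proves (14).

**Upper bound on $M$.** Inequality (10) gives $n^\gamma M(T)\le CnT$.

For $v\le1$, the zero predictor and (14) give $\hat g(t,v)-\hat g(0,v)\le3/n$. This range of $v$ therefore contributes at most $C\min\{1/n,nT\}\le C\sqrt T$ to $n^\gamma M(T)$.

For $v\ge1$, average $\lceil T^{-1/2}\rceil$ posterior draws as in Section A.3. Using (8) and $\hat g(0,v)\le3\varepsilon(v)$,

$$\hat g(T/v,v)-\hat g(0,v)\le\big(4\varepsilon(v)+2k/v\big)\sqrt T.$$

This range contributes at most $Ck\sqrt T$.

**Lower bound on $M$.** The Bayes predictor responds to the sampling noise at every context. We show that imitating it requires order $n$ nats.

Let $v\in[\frac12,1]$. Let $Y(x)$ be the first token observed at context $x$, or $0$ if there is none. Given $\theta$, these variables are independent, lie in $[-1,1]$, and have means $\omega\theta(x)$, where $\omega=1-e^{-v}\in[\frac13,1]$. Thus

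$$\mathbb E\langle Y,\bar\theta\rangle=\mathbb E\langle Y,\theta\rangle=\omega/n.$$

Take a channel with $\eta=\mathbb E[\theta\mid\eta]$, and let $I=I(S_{nv};\eta)$. By Jensen's inequality and (14), $\mathbb E\langle\theta,\eta\rangle=\mathbb E\|\eta\|^2\le4/n^2$.

Put $\zeta=Y-\omega\theta$. Apply Hoeffding's lemma and the Donsker–Varadhan inequality conditionally on $\theta$. Since $I(S_{nv};\eta\mid\theta)\le I$, for every $s>0$ we obtain

$$sn\,\mathbb E\langle\zeta,\eta\rangle\le I+\tfrac12s^2n\,\mathbb E\|\eta\|^2.$$

Optimizing over $s$ gives $n\,\mathbb E\langle\zeta,\eta\rangle\le\sqrt{8I/n}$. If $I\le n/800$, then, because $n\ge128$,

$$\mathbb E\langle Y,\bar\theta-\eta\rangle\ge\frac1{3n}-\frac4{n^2}-\frac1{10n}\ge\frac1{5n}.$$

As $\|Y\|\le1$, the loss then exceeds the Bayes risk by

$$\mathbb E\,d(\bar\theta\|\eta)\ge\tfrac12\mathbb E\|\bar\theta-\eta\|^2\ge\frac1{50n^2}.$$

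Every channel either pays this excess or has $I>n/800$. Hence, for $t\ge n^{-2}$,

$$\hat g(t,v)-\hat g(0,v)\ge\min\Big\{\frac1{50n},\frac{tn}{800}\Big\}\ge\frac1{800n}.$$

Integrating over $v\in[\frac12,1]$ with $t=n^{-2}/v$ gives $n^\gamma M(n^{-2})\ge c/n$. ∎
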